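\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hlam}{\hat{\lambda}}
\newcommand{\tlam}{\tilde{\lambda}}
\newcommand{\one}{\mathbf{1}}

\title{Multiplier Correction and Uniform Superlinear Convergence\\
for Degenerate Nonlinear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stabilized sequential quadratic programming converges quadratically near
a solution that satisfies the second-order sufficient condition. The known
estimates of the radius and the rate, however, involve an error-bound
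constant that can be arbitrarily large on nearly degenerate problems. We
remove this dependence. With an explicit correction of the multiplier and
a new rule for the stabilization parameter, the method converges from a
ball whose radius depends only on the constants in the smoothness and
second-order conditions. From distance $R$, the error after $k$ iterations
is at most $R(CR/\sqrt{k})^{k/2}$, and the final rate is Q-quadratic. Up
to the value of $C$, no deterministic method that uses the same derivative
information has a better dimension-free bound.
\end{abstract}

\section{Introduction}

We study the local convergence of sequential quadratic programming (SQP)
for the problem
\begin{equation}\label{nlp}
\mbox{NLP:}\qquad \min_z\ \phi(z)\quad\mbox{subject to } g(z)\le 0,
\end{equation}
in which $\phi:\R^n\to\R$ and $g:\R^n\to\R^m$ have locally Lipschitz
second derivatives. With the Lagrangian
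$\cL(z,\lambda)=\phi(z)+\lambda^Tg(z)$, a Karush-Kuhn-Tucker (KKT) pair
$(z^*,\lambda^*)$ is a zero of the residual
\[
\eta(z,\lambda)=\bigl\|\bigl(\cL_z(z,\lambda),\,
\min(\lambda,-g(z))\bigr)\bigr\|.
\]
Let $\cB=\{i\mid g_i(z^*)=0\}$. The second-order sufficient condition
(SOSC) at such a pair asks that $w^T\cL_{zz}(z^*,\lambda^*)w>0$ for every
$w\ne0$ with
\begin{equation}\label{cone}
\nabla g_i(z^*)^Tw=0\ \mbox{ if }\lambda_i^*>0,\qquad
\nabla g_i(z^*)^Tw\le0\ \mbox{ for the other } i\in\cB .
\end{equation}
We assume neither strict complementarity nor a constraint qualification,
so equations can be included as pairs of inequalities.

Our starting point is the main theorem of Wright~\cite{Wri03}. It assumes
the Mangasarian-Fromovitz constraint qualification (MFCQ) and SOSC at
every multiplier. It shows that stabilized SQP (sSQP), with multipliers
adjusted by linear programming, converges with Q-order $1+\sigma<2$ from
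all points close enough to the primal-dual solution set. Fern\'andez and
Solodov~\cite{FS10} later obtained Q-quadratic convergence of sSQP under
SOSC at a single multiplier. Both results rest on the fact that the
distance to the solution set is locally at most $\kappa\,\eta(z,\lambda)$,
and their radii and rate constants deteriorate as $\kappa$ grows. Bounds on
the derivatives and on the curvature do not control $\kappa$. It can be
arbitrarily large when constraint gradients are nearly dependent or
constraints are nearly active, as happens when a degenerate problem is
slightly perturbed.

In the first part of the paper we obtain a convergence theorem that is free
of $\kappa$. We express smoothness and SOSC through one constant $M$, and
give an sSQP algorithm for which there are $\bar R>0$ and $C$,
\emph{depending only on $M$}, such that any start within distance
$R\le\bar R$ of $(z^*,\lambda^*)$ yields
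\begin{equation}\label{headline}
\|z^k-z^*\|+\eta(z^k,\lambda^k)\le R\left(\frac{CR}{\sqrt k}\right)^{k/2},
\qquad k=1,2,\dots
\end{equation}
(Theorem~\ref{th:main}). If $M$ is not known to the algorithm, $C$ acquires
a logarithmic factor. The convergence is also Q-quadratic
(Theorem~\ref{th:quad}), so the conclusions of \cite{Wri03} and
\cite{FS10} for \eqref{nlp} are retained. The algorithm has to be changed
to achieve this: we show by examples that the usual forms of sSQP admit no
such theorem.

In the second part we prove that \eqref{headline} is optimal, in both $k$
and $R$, among deterministic methods that use function values, first
derivatives, and one Lagrangian Hessian per iteration
(Theorem~\ref{th:lower}). The dimension-free local complexity of reaching
accuracy $\epsilon$ is therefore
$(4+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ evaluations.

The sSQP method is due to Wright~\cite{Wri98}, and its analysis was
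extended by Hager~\cite{Hag99} and Fischer~\cite{Fis02}.
Wright~\cite{Wri05} gave an active-set variant that needs no constraint
qualification, and Gill, Kungurtsev, and Robinson~\cite{GKR17} analyzed a
globalized one. Izmailov and Solodov~\cite{IS12} replaced SOSC by
noncriticality of the multiplier when all constraints are equations, and
the LP-Newton method~\cite{FFH14} treats general KKT systems under
error-bound conditions. Recently Hang and Sarabi~\cite{HS26} extended
\cite{FS10} to composite problems, and Wu, Wang, and Hu~\cite{WWH26} used a
different multiplier correction to make the primal sequence Q-quadratic.
All of these analyses use the error bound, and we know of none whose radius
or rate is independent of it. Anitescu~\cite{Ani02} obtained superlinear
convergence under MFCQ and quadratic growth. His method needs every
constraint Hessian and solves quadratically constrained subproblems, so it
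lies outside the class studied here.

Several of our tools are borrowed. The multiplier correction is the
extragradient step of Solodov and Svaiter~\cite{SS99}, applied to the dual
variables only. Tying a proximal parameter to the length of a Newton step
follows Monteiro and Svaiter~\cite{MS12}; Alves, Monteiro, and
Svaiter~\cite{AMS14} used these two ideas to bound the global complexity
of regularized SQP for convex programs. Passing from a summable sequence
to a rate of the form $(C/k)^{ck}$ is familiar from quasi-Newton
theory~\cite{RN22}. The lower bound uses the resisting-oracle
technique~\cite{NY83,ASS19}.

All results in this paper are local; globalization is not considered.

\section{Assumptions, Notation, and Preliminary Results}\label{sec:ass}

Norms are Euclidean, and $\nabla g(z)$ is the $n\times m$ matrix of
constraint gradients. We abbreviate $g^*=g(z^*)$ and
$H^*=\cL_{zz}(z^*,\lambda^*)$. As in \cite{Wri03}, $\cS_\lambda$ is the set
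of multipliers at $z^*$, $P(\cdot)$ is the projection onto it,
$\cS=\{z^*\}\times\cS_\lambda$, and $\delta(z,\lambda)$ is the distance from
$(z,\lambda)$ to $\cS$. The inclusion $y\in N(\lambda)$ means that
$\lambda\ge0$, $y\le0$, and $y^T\lambda=0$.

\begin{assumption}\label{ass}
The pair $(z^*,\lambda^*)$ is a KKT pair, and $M\ge1$ is a constant with
the following properties.
\begin{itemize}
\item[(a)] For all $z,z'$ within $1/M$ of $z^*$ and all
$\lambda,\lambda'\in\R^m$ within $1/M$ of $\lambda^*$,
\begin{gather*}
\|\nabla g(z)\|\le M,\qquad \|\cL_{zz}(z,\lambda)\|\le M,\\
\|\cL_{zz}(z,\lambda)-\cL_{zz}(z',\lambda')\|
\le M(\|z-z'\|+\|\lambda-\lambda'\|).
\end{gather*}
\item[(b)] With $\cI=\{i\mid\lambda_i^*>1/M\}$, every $w\in\R^n$ satisfies
\[
w^TH^*w+M\sum_{i\in\cI}(\nabla g_i(z^*)^Tw)^2
+M\sum_{i\in\cB\setminus\cI}\max(\nabla g_i(z^*)^Tw,0)^2
\ge\frac{\|w\|^2}{M}.
\]
\end{itemize}
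\end{assumption}

The assumption persists when $M$ is increased. If $H^*\succeq I/M$, part
(b) holds whatever the constraints are. In general, a multiplier has to be
bounded away from zero only if its constraint is needed to make up for a
lack of curvature. This much is unavoidable: minimizing $z(\epsilon-z)$
over $0\le z\le\epsilon$ gives two primal-dual solutions, both satisfying
SOSC, at distance $O(\epsilon)$ from each other. The next lemma shows that
Assumption~\ref{ass} is just SOSC with its constants named.

\begin{lemma}\label{lem:sosc}
(i) A KKT pair satisfies SOSC if and only if it satisfies
Assumption~\ref{ass} for some $M$. (ii) If Assumption~\ref{ass} holds, then
it holds with constant $2M$ at $(z^*,\lambda')$ for every
$\lambda'\in\cS_\lambda$ with $\|\lambda'-\lambda^*\|\le1/(2M^2)$.
\end{lemma}

\begin{proof}
(i) For large $M$, part (a) holds and $\cI$ is the support of $\lambda^*$.
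If (b) fails at unit vectors $w_M$ for a sequence $M\to\infty$, the two
sums tend to zero. Any limit point $w$ then satisfies \eqref{cone} and
$w^TH^*w\le0$, so SOSC fails. Conversely, both sums vanish when $w$
satisfies \eqref{cone}.

(ii) The ball of radius $1/(2M)$ about $\lambda'$ lies in the ball of
radius $1/M$ about $\lambda^*$, which gives (a). Part (b) follows because
$\lambda_i'>1/(2M)$ for $i\in\cI$ and
$\|\cL_{zz}(z^*,\lambda')-H^*\|\le1/(2M)$.
\end{proof}

We record some direct consequences of Assumption~\ref{ass}. Taking $z=z'$
in (a) shows that $\|\sum_iv_i\nabla^2g_i(z)\|\le M\|v\|$ for all $v$.
Hence, for points as in (a),
\begin{align}
\|\nabla g(z')-\nabla g(z)\|&\le M\|z'-z\|,\label{t0}\\
\|g(z')-g(z)-\nabla g(z)^T(z'-z)\|&\le\tfrac12M\|z'-z\|^2,\label{t1}\\
\|\cL_z(z',\lambda)-\cL_z(z,\lambda)-\cL_{zz}(z,\lambda)(z'-z)\|
&\le\tfrac12M\|z'-z\|^2,\label{t2}\\
\eta(z,\lambda)&\le3M\|(z,\lambda)-(z^*,\lambda^*)\|.\label{etaup}
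\end{align}
If $\|\lambda-\lambda^*\|\le1/M$ and $y\in N(\lambda)$, then $y\le0$ and
$y_i=0$ for $i\in\cI$, so (b) implies
\begin{equation}\label{curv}
w^TH^*w+M\|g^*+\nabla g(z^*)^Tw-y\|^2\ge\|w\|^2/M\quad\mbox{for all }w.
\end{equation}

The error bound mentioned in the introduction is the following known
result; see \cite[Lemma~2]{HG99} with \cite[Theorem~2]{Fis02}, or
\cite[Proposition~3 and Remark~2]{IS12}. We use it only in
Theorem~\ref{th:quad}.

\begin{theorem}\label{th:eb}
If SOSC holds at a KKT pair $(z^*,\lambda^*)$, there is $\kappa$ such that
$\delta(z,\lambda)\le\kappa\,\eta(z,\lambda)$ for all $(z,\lambda)$ near
$(z^*,\lambda^*)$.
\end{theorem}

Its place in the uniform analysis is taken by a monotonicity inequality.
From here on,
\[
\rho=1/(16M^3).
\]

\begin{lemma}\label{lem:mono}
Suppose that Assumption~\ref{ass} holds. Let $\|z-z^*\|\le\rho$,
$\|\lambda-\lambda^*\|\le\rho$, and $y\in N(\lambda)$, and put $e=z-z^*$
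and $p=g(z)-y$. Then
\[
\frac{\|e\|^2}{2M}-\lambda^Tg^*
\le\cL_z(z,\lambda)^Te-p^T(\lambda-\lambda^*)+2M\|p\|^2 .
\]
\end{lemma}

\begin{proof}
Write $\cL_z(z,\lambda)=\cL_z(z,\lambda^*)+\nabla g(z)(\lambda-\lambda^*)$.
By \eqref{t1} and \eqref{t2},
\[
\cL_z(z,\lambda)^Te\ge e^TH^*e+(\lambda-\lambda^*)^T(p+y-g^*)-M\rho\|e\|^2 .
\]
Complementarity gives
$(\lambda-\lambda^*)^T(y-g^*)=-y^T\lambda^*-\lambda^Tg^*\ge-\lambda^Tg^*$.
By \eqref{t1} we have
$\|g^*+\nabla g(z^*)^Te-y\|\le\|p\|+\frac12M\rho\|e\|$, so \eqref{curv}
yields
\[
e^TH^*e\ge\|e\|^2/M-2M\|p\|^2-\tfrac12M^3\rho^2\|e\|^2 .
\]
The result follows because $M\rho+\frac12M^3\rho^2\le1/(2M)$.
\end{proof}

\section{Stabilized SQP and Its Subproblem}\label{sec:sub}

\subsection{The Usual Parameter Rules}

Given $(z,\hlam)$ and $\mu>0$, and with $H=\cL_{zz}(z,\hlam)$, the sSQP
subproblem is to find $(d,\lambda^+)$ such that
\begin{equation}\label{sub}
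\nabla\phi(z)+Hd+\nabla g(z)\lambda^+=0,\qquad
y:=g(z)+\nabla g(z)^Td-\mu(\lambda^+-\hlam)\in N(\lambda^+).
\end{equation}
This is the KKT system of a quadratic program; see
\cite[Section~4]{Wri03}. We do not require $\hlam\ge0$. The inclusion in
\eqref{sub} is equivalent to
\[
\lambda^+=\lambda^+(d):=\max\bigl(0,\ \hlam+(g(z)+\nabla g(z)^Td)/\mu\bigr),
\]
and the equation then says that $\nabla q(d)=0$, where
\[
q(d)=\nabla\phi(z)^Td+\tfrac12d^THd+\tfrac12\mu\|\lambda^+(d)\|^2 .
\]

The usual method moves from $(z,\lambda)$ to $(z+d,\lambda^+)$, using
$\hlam=\lambda$ and $\mu=\eta(z,\lambda)^\sigma$. Here $\sigma\in(0,1)$ in
\cite{Wri03} and $\sigma=1$ in \cite{FS10}. Neither choice behaves
uniformly. For $s,\alpha\in(0,1]$, the problem
\[
\min\ \tfrac12z^2\quad\mbox{subject to } s(s\alpha-z)\le0
\]
has solution $(s\alpha,\alpha)$, with $M=1$ but $\kappa\ge s^{-2}$. Started
at $(0,0)$, the iterates satisfy $z=s\lambda$, $\eta=s^2(\alpha-\lambda)$,
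and $\alpha-\lambda^+=(\alpha-\lambda)\mu/(\mu+s^2)$. If $\sigma<1$, the
number of steps needed to halve the error tends to infinity as $s\to0$. For
$\sigma=1$ the iteration can be unstable, as the following result, proved
in Appendix~\ref{app}, shows.

\begin{proposition}\label{prop:bad}
For each $K\ge1$ there is a problem satisfying Assumption~\ref{ass} with
$M=42$, and a starting point within $2^{-K}$ of $(z^*,\lambda^*)$, for which
sSQP with $\mu=\eta(z,\lambda)$ behaves as follows. The first $K$
subproblems have unique solutions, each step doubles the distance from the
multiplier to $\cS_\lambda$ until it equals $1/16$, and in the next
subproblem $q$ has no local minimizer.
\end{proposition}

\subsection{The Effect of a Short Step}

The instability arises because the error made in linearizing $g$ enters
$\lambda^+$ divided by $\mu$. That error is known once $g(z+d)$ has been
evaluated, so it can be removed. For a solution of \eqref{sub} we write
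\begin{equation}\label{abh}
z^+=z+d,\quad a=\frac{\|d\|^2}{\mu},\quad b=\|\lambda^+-\hlam\|,\quad
h=\frac{g(z^+)-g(z)-\nabla g(z)^Td}{\mu},
\end{equation}
and we call $\lambda^++h$ the corrected multiplier. For $\lambda\ge0$ we
measure the error by the following sum of three nonnegative terms:
\[
E(z,\lambda)=\|z-z^*\|^2+\|\cL_z(z,\lambda)\|^2-\lambda^Tg^* .
\]

\begin{lemma}\label{lem:step}
Suppose that Assumption~\ref{ass} holds and that $(d,\lambda^+)$ solves
\eqref{sub}. Let $z$ and $z^+$ be within $\rho$ of $z^*$, let $\hlam$ and
$\lambda^+$ be within $\rho$ of $\lambda^*$, and let $\mu\le\rho$ and
$a\le\rho$. Then, with $r=\cL_z(z^+,\lambda^+)$,
\begin{equation}\label{res}
\|h\|\le\tfrac12Ma,\quad
\|r\|\le\tfrac12M\|d\|^2+M\|d\|b,\quad
\eta(z^+,\lambda^+)\le\|r\|+\mu\|\lambda^++h-\hlam\|,
\end{equation}
and
\begin{equation}\label{fejer}
\|\lambda^++h-\lambda^*\|^2
+\frac1{2M}\left(\frac{E(z^+,\lambda^+)}{\mu}+\|h\|^2\right)
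\le\|\hlam-\lambda^*\|^2+M^2a^2 .
\end{equation}
\end{lemma}

\begin{proof}
The bound on $h$ is \eqref{t1}. The equation in \eqref{sub} gives
\[
r=\bigl[\cL_z(z^+,\hlam)-\cL_z(z,\hlam)-Hd\bigr]
+(\nabla g(z^+)-\nabla g(z))(\lambda^+-\hlam),
\]
so the bound on $r$ follows from \eqref{t2} and \eqref{t0}. Put
$\bar\lambda=\lambda^++h$. Then $p=g(z^+)-y=\mu(\bar\lambda-\hlam)$. Since
$\min(\lambda^+,-y)=0$, we have $\|\min(\lambda^+,-g(z^+))\|\le\|p\|$, which
completes \eqref{res}.

Apply Lemma~\ref{lem:mono} at $(z^+,\lambda^+)$, with $e=z^+-z^*$, and
multiply by $2/\mu$. Use the identity
\[
2(\bar\lambda-\hlam)^T(\lambda^+-\lambda^*)
=\|\bar\lambda-\lambda^*\|^2-\|\hlam-\lambda^*\|^2+b^2-\|h\|^2
\]
and the bounds $2r^Te\le\|e\|^2/(2M)+2M\|r\|^2$ and
$\|p\|^2\le2\mu^2(b^2+\|h\|^2)$. Since $(\lambda^+)^Tg^*\le0$, we obtain
\[
\|\bar\lambda-\lambda^*\|^2+\frac{\|e\|^2-(\lambda^+)^Tg^*}{2M\mu}+b^2
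\le\|\hlam-\lambda^*\|^2+\|h\|^2+\frac{2M\|r\|^2}{\mu}+8M\mu(b^2+\|h\|^2).
\]
Now add $(\|r\|^2/\mu+\|h\|^2)/(2M)$ to both sides. As $8M\mu\le\frac12$,
the left side of \eqref{fejer} is at most
\[
\|\hlam-\lambda^*\|^2+2\|h\|^2+3M\|r\|^2/\mu-\tfrac12b^2 .
\]
By \eqref{res}, $2\|h\|^2\le\frac12M^2a^2$ and
\[
3M\|r\|^2/\mu\le\tfrac32M^3\mu a^2+6M^3ab^2
\le\tfrac3{32}a^2+\tfrac38b^2 .
\]
This proves \eqref{fejer}.
\end{proof}

\subsection{Existence of Short Steps}

The function $q$ need not be convex. The next lemma shows that it
nevertheless has a stationary point near the origin, and that local
minimization over a ball finds one. We set
\[
C_1=9M^2,\qquad \rho_1=\rho^2/(22M^2).
\]

\begin{lemma}\label{lem:exist}
Suppose that Assumption~\ref{ass} holds, and let $\|z-z^*\|\le\rho$,
$\|\hlam-\lambda^*\|\le\rho$, and $0<\mu\le\rho$. Take any $\tlam\ge0$, put
$G=E(z,\tlam)+\mu\|\hlam-\tlam\|^2$, and suppose that $\Delta>0$ satisfies
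\[
C_1^2G<\Delta^2\le\rho_1\mu .
\]
Let $d$ be any stationary point of $\min\{q(d)\mid\|d\|\le\Delta\}$, for
instance a minimizer. Then $(d,\lambda^+(d))$ solves \eqref{sub}, and
$\|d\|^2+\mu b^2\le C_1^2G$.
\end{lemma}

\begin{proof}
Let $\lambda^+=\lambda^+(d)$, let $y\in N(\lambda^+)$ be as in \eqref{sub},
and write
\[
e=z-z^*,\quad w=e+d,\quad u=\lambda^+-\hlam,\quad v=\hlam-\tlam,\quad
\xi=g^*-g(z)+\nabla g(z)^Te .
\]
Then $\|e\|^2\le G<\Delta^2\le\mu$, so $\|w\|\le2\Delta$. By \eqref{t1} and
the definition of $y$,
\begin{equation}\label{xi}
\|\xi\|^2\le\tfrac14M^2\mu G,\qquad \nabla g(z)^Tw=y-g^*+\mu u+\xi .
\end{equation}
Stationarity means that $\nabla q(d)+\nu d=0$ for some $\nu\ge0$, with
$\nu=0$ unless $\|d\|=\Delta$. Since $\|e\|<\Delta$, we have
$\nu d^Tw\ge0$, and therefore
\[
0\ge\nabla q(d)^Tw=w^THw+(\cL_z(z,\tlam)-He)^Tw
+(\lambda^+-\tlam)^T(y-g^*)+(u+v)^T(\mu u+\xi).
\]
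The second term on the right is at least $-2M\sqrt G\|w\|$. By
complementarity, the third is at least $\tlam^Tg^*\ge-G$. By Young's
inequality and \eqref{xi}, the fourth is at least
\[
\tfrac12\mu b^2-\tfrac32\mu\|v\|^2-\tfrac32\|\xi\|^2/\mu
\ge\tfrac12\mu b^2-2M^2G .
\]
Hence
\begin{equation}\label{star}
w^THw+\tfrac12\mu b^2\le2M\sqrt G\|w\|+3M^2G .
\end{equation}

We use \eqref{star} twice. First, with $\|H\|\le M$, $\|w\|\le2\Delta$, and
$G\le\Delta^2$, it gives $\mu b^2\le22M^2\Delta^2$, so that $b\le\rho$. Thus
$\|\lambda^+-\lambda^*\|\le1/M$, and \eqref{curv} applies to $y$. By
\eqref{xi},
\[
g^*+\nabla g(z^*)^Tw-y=\mu u+\xi+(\nabla g(z^*)-\nabla g(z))^Tw .
\]
Since $\|H-H^*\|\le2M\rho$, we deduce that
\[
w^THw\ge\frac{\|w\|^2}{M}-2M\rho\|w\|^2
-3M\bigl(\mu^2b^2+\|\xi\|^2+M^2\rho^2\|w\|^2\bigr)
\ge\frac{\|w\|^2}{2M}-\tfrac14\mu b^2-G .
\]
Second, we insert this bound and
$2M\sqrt G\|w\|\le\|w\|^2/(4M)+4M^3G$ into \eqref{star}, and obtain
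$\|w\|^2+\mu b^2\le32M^4G$. As $\|d\|^2\le2\|w\|^2+2G$, it follows that
$\|d\|^2+\mu b^2\le66M^4G\le C_1^2G$. In particular $\|d\|<\Delta$, so
$\nu=0$ and \eqref{sub} holds.
\end{proof}

\section{Multiplier Correction and Uniform Convergence}\label{sec:main}

\subsection{The Algorithm}

In \eqref{fejer}, iteration $k$ loses $M^2\|d^k\|^4/\mu_k^2$ and gains a
multiple of $\|z^{k+1}-z^*\|^2/\mu_k$. The gains of iterations $k-1$ and $k$
cover this loss if $\mu_k$ is a large enough multiple of
$\|d^k\|\sqrt{\mu_{k-1}}$. The algorithm enforces this by a doubling search
on a factor $\tau$ that bounds $\mu_k/\mu_{k-1}$. The multiple is
\[
\gamma(\tau)=\gamma_0+\gamma_1\log(1+1/\tau),\qquad
\gamma_0\ge1,\quad\gamma_1\ge0,
\]
and a solution of \eqref{sub} with $(z,\hlam)=(z^k,\hlam^k)$ is called
\emph{acceptable} if
\begin{equation}\label{test}
\|d\|^2+\mu\|\lambda^+-\hlam^k\|^2\le\Delta^2,\qquad\mbox{where }\
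\Delta=\frac{\mu}{\gamma(\tau)\sqrt{\mu_{k-1}}}.
\end{equation}

\begin{tabbing}
\quad\=\qquad\=\qquad\=\kill
\>{\bf Algorithm sSQPu}\\
\>given $\gamma_0$, $\gamma_1$, and $(z^0,\lambda^0)$;\\
\>$\hlam^0\leftarrow\lambda^0$; \ $\mu_{-1}\leftarrow1$; \
  $\tau_{-1}\leftarrow\eta(z^0,\lambda^0)$;\\
\>{\bf for} $k=0,1,2,\dots$\\
\>\>$\eta_k\leftarrow\eta(z^k,\lambda^k)$; \ {\bf if} $\eta_k=0$, stop;\\
\>\>$\tau\leftarrow\tau_{k-1}/4$; \
    $\mu\leftarrow\min(\eta_k,\tau\mu_{k-1})$;\\
\>\>{\bf while} \eqref{sub} has no acceptable solution\\
\>\>\>$\tau\leftarrow2\tau$; \ $\mu\leftarrow\tau\mu_{k-1}$;\\
\>\>{\bf end(while)}\\
\>\>let $(d^k,\lambda^{k+1})$ be any acceptable solution;\\
\>\>$z^{k+1}\leftarrow z^k+d^k$; \ $\tau_k\leftarrow\tau$; \
    $\mu_k\leftarrow\mu$; \ compute $h^k$ from \eqref{abh};\\
\>\>{\bf if} $\|h^k\|>\eta_0/(k+1)^2$ \ {\bf then} \
    $\hlam^{k+1}\leftarrow\lambda^{k+1}+h^k$ \ {\bf else} \
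    $\hlam^{k+1}\leftarrow\lambda^{k+1}$;\\
\>{\bf end(for)}
\end{tabbing}

We call each examination of the ``while'' condition a \emph{trial}, and
write $a_k$ and $b_k$ for the quantities \eqref{abh} of the accepted step.
The use of $\eta_k$ in the first trial, and the skipping of small
corrections, serve only to make the final rate quadratic.

\subsection{The Uniform Rate}

\begin{theorem}\label{th:main}
Let $M\ge1$, and let either $\gamma_1>0$ or $\gamma_0\ge4M^{3/2}$. There are
positive constants $\bar R$ and $C$, depending only on $M$, $\gamma_0$, and
$\gamma_1$, with the following property. Suppose that Assumption~\ref{ass}
holds and that
\[
\|(z^0,\lambda^0)-(z^*,\lambda^*)\|\le R,\qquad 0<R\le\bar R .
\]
Then Algorithm sSQPu is well defined and can stop only at a point of $\cS$.
Every iterate with $k\ge1$ satisfies $\|\lambda^k-\lambda^*\|\le CR$ and
\begin{equation}\label{rate}
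\|z^k-z^*\|+\eta(z^k,\lambda^k)\le
R\left(C\,\gamma\Bigl(\frac{R}{\sqrt k}\Bigr)\frac{R}{\sqrt k}\right)^{k/2}.
\end{equation}
The first $k$ iterations contain at most $3k+\log_2(1/\eta_0)$ trials.
\end{theorem}

The choice $\gamma_0=4M^{3/2}$, $\gamma_1=0$ gives \eqref{headline}. The
choice $\gamma_0=\gamma_1=1$ requires no knowledge of the problem.

\begin{proof}
Fix $\bar\tau\in(0,\rho_1]$ with $\gamma(\bar\tau)\ge4M^{3/2}$, and define
\[
C_2=40M^{3/2},\qquad \bar R=\frac{\bar\tau}{4C_1C_2\,\gamma(\bar\tau/2)} .
\]
By \eqref{etaup},
\begin{equation}\label{small}
\tau_{-1}=\eta_0\le3MR\le C_2R\le\bar\tau/36\le\rho/36 .
\end{equation}
Let $\epsilon_k=\eta_0/(k+1)^2$, so that $\sum_k\epsilon_k\le6MR$. Put
$\tlam^0=\lambda^*$ and $\tlam^k=\lambda^k$ for $k\ge1$, and define
$t_k,V_k\ge0$ by
\[
t_k^2=\frac{E(z^k,\tlam^k)}{\mu_{k-1}}+\|\hlam^k-\tlam^k\|^2,\qquad
V_k^2=\|\hlam^k-\lambda^*\|^2+\frac{t_k^2}{8M}.
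\]
Assumption~\ref{ass}(a) gives $t_0^2\le2M^2R^2$ and $V_0\le2MR$.

We show by induction that every iteration $k$ with $\eta_k>0$ is completed,
with
\begin{equation}\label{ind}
\tau_k\le\bar\tau,\qquad
V_{k+1}^2+\frac{t_{k+1}^2}{4M}\le V_k^2+2\epsilon_kV_{k+1}.
\end{equation}
Suppose this is true of all iterations $j<k$. Then
$V_{j+1}\le V_j+2\epsilon_j$, so $V_k\le14MR$. Also
$\mu_j\le\tau_j\mu_{j-1}$, so $\mu_{k-1}\le\bar\tau^k\le1$. Therefore
\begin{equation}\label{bounds}
\|\hlam^k-\lambda^*\|\le C_2R,\qquad t_k\le C_2R,\qquad
\|z^k-z^*\|\le t_k\sqrt{\mu_{k-1}}\le C_2R .
\end{equation}

Consider a trial with $\mu=\tau\mu_{k-1}$ and $\tau\le\bar\tau$. In
Lemma~\ref{lem:exist} take $\tlam=\tlam^k$ and $\Delta$ from \eqref{test}.
Then $G\le\mu_{k-1}t_k^2$ and
$\Delta^2=\tau^2\mu_{k-1}/\gamma(\tau)^2\le\rho_1\mu$. Hence
\begin{equation}\label{succ}
\mbox{a trial with $\mu=\tau\mu_{k-1}$ succeeds if }\
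C_1\gamma(\tau)t_k<\tau\le\bar\tau .
\end{equation}
By \eqref{bounds} and the choice of $\bar R$, this covers every
$\tau\in[\bar\tau/2,\bar\tau]$. The first trial has $\tau\le\bar\tau/4$, and
all later ones have $\mu=\tau\mu_{k-1}$. The loop therefore ends with
$\tau_k\le\bar\tau$.

For the accepted step, \eqref{test} and $\mu_k\le\tau_k\mu_{k-1}$ give
\begin{equation}\label{ak}
a_k+b_k^2\le\tau_k,\qquad
a_k\le\frac{\|d^k\|}{\gamma(\tau_k)\sqrt{\mu_{k-1}}}.
\end{equation}
Thus $\|d^k\|$ and $b_k$ are at most $\sqrt{\bar\tau}\le\rho/2$, and
Lemma~\ref{lem:step} applies. Since $\mu_k\le\mu_{k-1}$, we have
$\|d^k\|\le(t_k+t_{k+1})\sqrt{\mu_{k-1}}$. With
$\gamma(\tau_k)^2\ge16M^3$, the second bound in \eqref{ak} yields
\[
M^2a_k^2\le(t_k^2+t_{k+1}^2)/(8M).
\]
In either branch of the last ``if'' statement, $\hlam^{k+1}$ lies within
$\|h^k\|$ of $\lambda^{k+1}$ and within $\epsilon_k$ of
$\lambda^{k+1}+h^k$. Hence the left side of \eqref{fejer} is at least
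\[
\|\hlam^{k+1}-\lambda^*\|^2-2\epsilon_kV_{k+1}+t_{k+1}^2/(2M).
\]
Substituting the last two estimates into \eqref{fejer} proves \eqref{ind}.

It follows that \eqref{bounds} holds at every iterate, and that
$\|\lambda^k-\lambda^*\|\le2C_2R$. If $\eta_k=0$, then Lemma~\ref{lem:mono}
with $y=g(z^k)$ shows that $z^k=z^*$, so $(z^k,\lambda^k)\in\cS$. Summation
of \eqref{ind} gives
\begin{equation}\label{sumt}
\sum_{k\ge0}t_k^2\le2M^2R^2+4M\bigl(4M^2R^2+2\cdot6MR\cdot14MR\bigr)
\le C_2^2R^2 .
\end{equation}

We now bound the factors $\tau_j$. If iteration $j$ doubles $\tau$ at most
once, then $\tau_j\le\tau_{j-1}/2$. Otherwise a trial with $\tau=\tau_j/2$
and $\mu=\tau\mu_{j-1}$ has failed, and \eqref{succ} shows that
$\tau_j/2\le C_1\gamma(\tau_j/2)t_j$. Since $\gamma$ is nonincreasing, in
both cases
\begin{equation}\label{taurec}
\tau_j\le\tfrac12\tau_{j-1}+2T+2C_1\gamma(T)t_j\qquad\mbox{for every }T>0 .
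\end{equation}
Take $T=R/\sqrt k$ and sum over $j=0,\dots,k-1$. We have
$\tau_{-1}\le3MkT$ by \eqref{small}, and $\sum_{j<k}t_j\le C_2kT$ by
\eqref{sumt} and the Cauchy-Schwarz inequality. Therefore
\[
\frac1k\sum_{j<k}\tau_j\le(3M+4+4C_1C_2)\gamma(T)T\le5C_1C_2\gamma(T)T .
\]
The arithmetic-geometric mean inequality now gives
\begin{equation}\label{murate}
\mu_{k-1}\le\prod_{j<k}\tau_j\le\bigl(5C_1C_2\gamma(T)T\bigr)^k .
\end{equation}
For $k\ge1$, both $\|z^k-z^*\|$ and $\|\cL_z(z^k,\lambda^k)\|$ are at most
$C_2R\sqrt{\mu_{k-1}}$, and
$\|\lambda^k+h^{k-1}-\hlam^{k-1}\|\le2C_2R+\epsilon_{k-1}\le3C_2R$. By
\eqref{res},
\[
\|z^k-z^*\|+\eta_k\le5C_2R\sqrt{\mu_{k-1}} .
\]
Together with \eqref{murate}, this proves \eqref{rate} with
$C=125C_1C_2^3$.

Finally, if iteration $j$ contains $n_j$ trials, then
$\tau_j=2^{n_j-3}\tau_{j-1}$. Hence
$\sum_{j<k}n_j=3k+\log_2(\tau_{k-1}/\eta_0)\le3k+\log_2(1/\eta_0)$.
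\end{proof}

\subsection{The Final Rate}

On each fixed problem, the algorithm eventually turns into ordinary sSQP.
The radius in the next theorem is still that of Theorem~\ref{th:main}, but
the constants in the order notation may depend on the problem and on the
sequence.

\begin{theorem}\label{th:quad}
Under the hypotheses of Theorem~\ref{th:main}, suppose that the algorithm
does not stop. Then for all large $k$ the first trial succeeds,
$\mu_k=\eta_k$, and $\hlam^k=\lambda^k$. Moreover,
$\delta(z^k,\lambda^k)$ converges Q-quadratically to zero, and
$(z^k,\lambda^k)$ converges Q-quadratically to a point of $\cS$.
\end{theorem}

\begin{proof}
Write $\delta_k=\delta(z^k,\lambda^k)$. By \eqref{sumt} and \eqref{taurec},
$\limsup\tau_k\le4T$ for every $T>0$. So $\tau_k\to0$, and $a_k,b_k\to0$ by
\eqref{ak}. The iterates are bounded, and each limit point has the form
$(z^*,\lambda')$ with $\lambda'\in\cS_\lambda$ and
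$\|\lambda'-\lambda^*\|\le2C_2R$. By Lemma~\ref{lem:sosc}, SOSC holds at
each of them. Applying Theorem~\ref{th:eb} along convergent subsequences, we
get $\delta_k=O(\eta_k)$. Also $\eta_k=O(\delta_k)$, because $\eta$ is
locally Lipschitz. From \eqref{res},
\begin{equation}\label{F1}
\delta_{k+1}=O\bigl(\|d^k\|^2+\|d^k\|b_k+\mu_kb_k\bigr).
\end{equation}

Let $\lambda'=P(\hlam^k)$. By \eqref{small} and \eqref{bounds},
$\|\hlam^k-\lambda'\|\le\rho/36$ and $\|\lambda'-\lambda^*\|\le\rho/18$. In
view of Lemma~\ref{lem:sosc}(ii), for large $k$ we may apply
Lemma~\ref{lem:step} with $\lambda'$, $2M$, $\rho/8$ in place of
$\lambda^*$, $M$, $\rho$. It gives
$\|\lambda^{k+1}+h^k-\lambda'\|\le\|\hlam^k-\lambda'\|+2Ma_k$, and hence
\begin{equation}\label{F2}
b_k\le2\|\hlam^k-\lambda'\|+3Ma_k
\le2\delta_k+2\|\hlam^k-\lambda^k\|+3Ma_k .
\end{equation}

We first show that the corrections cease. Call a sequence \emph{negligible}
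if it is $O(\theta^k)$ for every $\theta>0$. Let
$f_k=\delta_k/\sqrt{\mu_{k-1}}$ and $s_k=a_k+b_k$. Since
$\|d^k\|\le\delta_k+\delta_{k+1}$, \eqref{ak} gives $a_k\le f_k+f_{k+1}$. As
$\|\hlam^k-\lambda^k\|\le Ma_{k-1}/2$, \eqref{F2} then gives
$s_k=O(f_{k-1}+f_k+f_{k+1})$. On the other hand, \eqref{F1} implies
\[
f_{k+1}=O\bigl((\sqrt{\mu_k}+\sqrt{a_k})s_k\bigr)=o(s_k).
\]
Thus $f_{k+1}=o(f_{k-1}+f_k)$, so $f_k$ and $s_k$ are negligible. In
particular $\|h^k\|\le\eta_0/(k+1)^2$, and so
$\hlam^{k+1}=\lambda^{k+1}$, for all large $k$.

Next let $F_k=\delta_k/\mu_{k-1}$. Every trial at iteration $k$ has
$\tau\ge4^{-k-1}\eta_0$. Hence
$\mu_k\ge\min(\eta_k,4^{-k-1}\eta_0\mu_{k-1})$ and
$\delta_k/\mu_k=O(1+4^kF_k)$. Dividing \eqref{F1} by $\mu_k$, we find that
\[
F_{k+1}=O\bigl(s_k(1+4^kF_k+F_{k+1})\bigr),\quad\mbox{and so}\quad
F_{k+1}=O\bigl(4^ks_k(1+F_k)\bigr).
\]
Since $4^ks_k$ is negligible, $F_k$ is bounded and then itself negligible.
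For large $k$, therefore, $\eta_k\le4^{-k-1}\eta_0\mu_{k-1}$, and the first
trial uses $\mu=\eta_k$.

For this trial take $\tlam=P(\lambda^k)$ in Lemma~\ref{lem:exist}, so that
$G=O(\eta_k^2)$. We have
$\Delta^2=\eta_k^2/(\gamma(\tau)^2\mu_{k-1})\le\rho_1\mu$, and
$\gamma(\tau)^2\mu_{k-1}=O(k^2\bar\tau^k)\to0$. Hence $C_1^2G<\Delta^2$ for
large $k$, the trial succeeds, and $\mu_k=\eta_k$.

Now $\delta_{k+1}=F_{k+1}\eta_k=o(\delta_k)$. It follows in turn that
$\|d^k\|$, $a_k$, and, by \eqref{F2}, $b_k$ are $O(\delta_k)$. Then
\eqref{F1} gives $\delta_{k+1}=O(\delta_k^2)$. The steps have length
$O(\delta_k)$, so the iterates converge to a point of $\cS$, and their
distance from it lies between $\delta_k$ and $O(\delta_k)$. This proves the
last claim.
\end{proof}

In the setting of \cite{Wri03} our results read as follows.

\begin{corollary}\label{cor}
Suppose that $\cS_\lambda\ne\emptyset$, that MFCQ holds at $z^*$, and that
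SOSC holds at every multiplier. Then Assumption~\ref{ass} holds with one
constant $M$ for all $\lambda^*\in\cS_\lambda$. With $\gamma_1>0$, the
conclusions of Theorems~\ref{th:main} and~\ref{th:quad} hold whenever
$R=\delta(z^0,\lambda^0)\in(0,\bar R]$.
\end{corollary}

\begin{proof}
Under MFCQ the set $\cS_\lambda$ is compact \cite{Gau77}. Cover it by
finitely many of the neighborhoods in Lemma~\ref{lem:sosc}(ii) and take the
largest constant. Then apply the theorems with $\lambda^*=P(\lambda^0)$.
\end{proof}

\subsection{Remarks on Computation}

An iteration evaluates the first derivatives and $g$ at one point and forms
one Lagrangian Hessian. Its trials differ only in the scalar $\mu$, and the
correction costs one matrix-vector product.

It is not necessary to decide whether a nonconvex subproblem has an
acceptable solution. Whenever the proofs need a trial to succeed, they appeal
to Lemma~\ref{lem:exist}. Both theorems therefore remain true if a trial
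computes just one stationary point $d$ of $q$ on the ball $\|d\|\le\Delta$,
and reports failure unless $\nabla q(d)=0$ and \eqref{test} holds. When $H$
is positive definite, one simply solves the convex quadratic program and
tests \eqref{test}.

The parameter $\mu_{k-1}$ also identifies active constraints without an
error bound. By \eqref{small} and \eqref{bounds},
$\|g(z^k)-g^*\|\le\sqrt{\mu_{k-1}}$. At every iteration, then, the set
$\{i\mid g_i(z^k)\ge-\sqrt{\mu_{k-1}}\}$ contains $\cB$ and excludes each
$i$ with $g_i(z^*)<-2\sqrt{\mu_{k-1}}$.

\section{Optimality of the Rate}\label{sec:lower}

We consider deterministic methods that are given the dimensions and a
starting pair, and that learn about the problem only through
\emph{evaluations}. In evaluation $i=0,1,\dots$, the method selects any
$x^i\in\R^n$ and receives $\phi$, $g$, and their first derivatives at $x^i$.
It then selects any $v^i\in\R^m$ and receives $\cL_{zz}(x^i,v^i)$. All other
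computation is free. After $k$ evaluations the method returns a point $x^k$.
Algorithm sSQPu is such a method, with $x^i=z^i$ and $v^i=\hlam^i$.

\begin{theorem}\label{th:lower}
Let $k\ge1$ and $R\in(0,1]$. For every deterministic method there is a
problem with quadratic $\phi$ and $g$ and $n=m=(k+1)(2k+3)$ that satisfies
Assumption~\ref{ass} with $M=3$, and a starting pair within $R$ of
$(z^*,\lambda^*)$, such that
\[
\|x^k-z^*\|\ge R\left(\frac{R}{64\sqrt k}\right)^{k/2}.
\]
In this problem $z^*$ is the unique global minimizer, the constraint
gradients are linearly independent, $\lambda_i^*\ge\frac12$ for all $i$, and
$H^*\succeq I$.
\end{theorem}

\begin{proof}
Let $\theta=R/(4\sqrt k)\le\frac14$. Split vectors into blocks
$z_{[0]},\dots,z_{[k]}$ of length $2k+3$, and let $\one$ denote a vector of
ones. For unit vectors $u_0,\dots,u_k\in\R^{2k+3}$ orthogonal to $\one$, to
be chosen below, define
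\[
g_{[0]}(z)=z_{[0]}-\theta u_0,\qquad
g_{[j]}(z)=\theta^{j/2}z_{[j]}-(u_{j-1}^Tz_{[j-1]})^2u_j\quad(1\le j\le k),
\]
and $\phi(z)=\frac12\|z\|^2-\one^Tg(z)$. The function $\phi$ does not depend
on the $u_j$. The starting pair is $(0,\one)$.

Let $\alpha_{k+1}=0$ and $\alpha_j=\theta(1+2\alpha_{j+1})$ for
$j=k,\dots,0$, so that $0<\alpha_j\le2\theta$. Put
\[
z^*_{[j]}=\theta^{1+j/2}u_j,\qquad \lambda^*_{[j]}=\one-\alpha_ju_j .
\]
Then $g(z^*)=0$ and $\lambda_i^*\ge\frac12$. Block $j$ of
$\cL_z(z^*,\lambda^*)$ equals
$\theta^{j/2}(\theta-\alpha_j+2\theta\alpha_{j+1})u_j=0$, so
$(z^*,\lambda^*)$ is a KKT pair. Its squared distance from $(0,\one)$ is at
most $5(k+1)\theta^2\le R^2$.

The matrix $\cL_{zz}(z,\lambda)$ is block diagonal, with blocks
$I-2(u_{j+1}^T\lambda_{[j+1]})u_ju_j^T$ for $j<k$ and $I$ for $j=k$. It is
independent of $z$ and $2$-Lipschitz in $\lambda$, and
$I\preceq H^*\preceq2I$. In particular $\cL(\cdot,\lambda^*)$ is strongly
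convex, so $z^*$ is the unique global minimizer. The Jacobian of $g$ is
block bidiagonal with diagonal blocks $\theta^{j/2}I$. It is therefore
nonsingular, and its norm is at most $1+2\max_j\|z_{[j]}\|\le3$ when
$\|z-z^*\|\le\frac13$. Thus Assumption~\ref{ass} holds with $M=3$.

We fix $u_j$ at the moment the method announces $x^j$. We take it orthogonal
to the at most $2k+2$ vectors
\[
\one,\qquad x^0_{[j]},\dots,x^j_{[j]},\qquad v^0_{[j]},\dots,v^{j-1}_{[j]} .
\]
For $j>i$, this rule guarantees that $u_{j-1}^Tx^i_{[j-1]}=0$ and
$u_j^Tv^i_{[j]}=0$. The quadratic term of $g_{[j]}$ then vanishes at $x^i$
together with its gradient, and it contributes nothing to
$\cL_{zz}(x^i,v^i)$. So the answers in evaluation $i$ can be computed from
$u_0,\dots,u_i$, and they are correct for the problem finally constructed.

Since $u_k^Tx^k_{[k]}=0$, we have $\|x^k-z^*\|\ge\theta^{1+k/2}$. The stated
bound follows from $4\sqrt k\le16^{k/2}$.
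\end{proof}

Fix $M\ge3$ and $R\le\bar R$. The logarithms of the bounds in
Theorems~\ref{th:main} and~\ref{th:lower} are both
$-(\frac14+o(1))k\log k$. Hence the least number of evaluations that
guarantees $\|z-z^*\|\le\epsilon$ on all problems of the class is
\[
(4+o(1))\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}
\qquad(\epsilon\to0).
\]
Algorithm sSQPu attains this even with $\gamma_0=\gamma_1=1$. It also
follows that no method of this kind has an order greater than one uniformly
over the class. The dependence on the problem in Theorem~\ref{th:quad}
cannot be removed.

\section{Summary and Further Questions}

We have shown that SOSC alone, with no reference to an error-bound constant,
determines a radius and a superlinear rate of convergence for a corrected
sSQP method. The rate is the best possible for deterministic methods that
use the same information, and the usual Q-quadratic behavior is kept in the
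limit.

The proof of Theorem~\ref{th:main} uses finite dimensionality only to ensure
that $q$ has a minimizer on a ball. It therefore carries over when $z$ lies
in a Hilbert space, $g$ takes values in $\ell_2$, and $H^*\succeq I/M$,
since $q$ is then convex. The range of the constraint derivative need not be
closed. By comparison, the Banach-space theory of Yamakawa~\cite{Yam25}
gives a quadratic rate but assumes the strict Robinson condition.

Several questions remain. The lower bound uses dimensions of order $k^2$,
and we have not determined the best uniform rate for fixed $n$ and $m$. It
does not cover randomized methods, or methods that receive all $m$
constraint Hessians at once. We also do not know whether a uniform theory
with quadratic programming subproblems is possible under conditions weaker
than SOSC. Finally, the analysis assumes exact arithmetic, and the algorithm
has not been tested numerically.

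\appendix
\section{Proof of Proposition~\ref{prop:bad}}\label{app}

For $j=0,\dots,K$, let $\alpha_j=2^{j-K}/16$, and define positive numbers
$\zeta_j$ and $s_j$ by
\[
\zeta_0=\frac{\alpha_0}{2},\qquad
\zeta_{j+1}^2=\frac{1-4\alpha_j}{1/\alpha_{j+1}-4}\,\zeta_j^2\quad(j<K),
\qquad s_j=\zeta_j\Bigl(\frac1{\alpha_j}-12\Bigr).
\]
Then $\zeta_{j+1}^2\le\zeta_j^2/12$, $\zeta_j\le\alpha_j/2$, and $s_j\le1$.
With variables $z_0,\dots,z_{K+1}$ and the convention $z_{-1}=0$, let
\[
\phi(z)=\tfrac12\|z\|^2,\qquad
g_j(z)=-8\zeta_j^2-s_jz_j-3z_{j-1}^2-6z_j^2-12z_{j+1}^2\quad(0\le j\le K).
\]
The solution is $z^*=0$, with $\cS_\lambda=\{0\}$ and $H^*=I$. Since
$\|\sum_jv_j\nabla^2g_j\|\le42\|v\|$ and $\|\nabla g(0)\|\le1$,
Assumption~\ref{ass} holds with $M=42$.

Let $e_j$ denote coordinate vectors. We claim that the iterates are
$(z^j,\lambda^j)=(\zeta_je_j,\alpha_je_j)$, the first of which is within
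$2^{-K}$ of the solution. At such a point all constraints are strictly
satisfied and $\nabla g_j(z^j)=-(\zeta_j/\alpha_j)e_j$. Hence
$\cL_z(z^j,\lambda^j)=0$ and
\[
\mu=\eta(z^j,\lambda^j)=\min(\alpha_j,-g_j(z^j))=\zeta_j^2(1/\alpha_j+2).
\]
The matrix $H$ is diagonal. Its entries are $1-6\alpha_j$, $1-12\alpha_j$,
and $1-24\alpha_j$ in positions $j-1$, $j$, and $j+1$, and $1$ elsewhere.

For $j<K$ we have $H\succeq I/4$, so \eqref{sub} has a unique solution. We
check that it is $d=\zeta_{j+1}e_{j+1}-\zeta_je_j$,
$\lambda^+=\alpha_{j+1}e_{j+1}$. The only nontrivial components of the
equation in \eqref{sub} are
\[
\zeta_j-(1-12\alpha_j)\zeta_j-6\alpha_{j+1}\zeta_j=0,\qquad
(1-24\alpha_j)\zeta_{j+1}-\alpha_{j+1}s_{j+1}=0,
\]
and both hold because $\alpha_{j+1}=2\alpha_j$. The components of $y$ are
\begin{gather*}
y_{j+1}=(1-4\alpha_j)\zeta_j^2-(1/\alpha_{j+1}-4)\zeta_{j+1}^2=0,\qquad
y_j=-(1-2\alpha_j)\zeta_j^2<0,\\
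y_{j-1}=12\zeta_j^2-8\zeta_{j-1}^2<0\quad(j\ge1),\qquad
y_i=-8\zeta_i^2<0\quad\mbox{otherwise}.
\end{gather*}
So $y\in N(\lambda^+)$, and the claim is proved.

At $j=K$, the last diagonal entry of $H$ is $-\frac12$, while the last
components of $\nabla\phi(z^K)$ and of all $\nabla g_i(z^K)$ vanish. Thus
$d_{K+1}$ enters $q$ only through the term $-d_{K+1}^2/4$, and $q$ has no
local minimizer. \qed

\end{document}
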